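\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ltwo}{{\mathcal L_2}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Deep Regression in Metric Spaces:\\
An Elementary Proof of the Anchor Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A response that lives in a metric space can be predicted by regressing its
squared distances to a set of anchors on the covariates and returning the
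anchor with the smallest fitted value. Matabuena, Luo and Madrid Padilla proved
an excess-risk bound for this procedure when the regressions use ReLU networks
with unrestricted weights. We give a short proof of their theorem that quotes
nothing beyond Hoeffding's lemma and the inequalities of Jensen and Markov. It
rounds the networks, counts the rounded networks on a doubled sample, and
bounds one exponential moment. Pseudodimension, covering-number theorems,
Rademacher averages and the comparison of empirical with population norms are
not needed. The resulting bound holds for every sample size, has explicit
constants, uses fewer hypotheses, and saves a logarithmic factor. Combined with
the approximation theory of Kohler and Langer, it also recovers the rate for
hierarchical composition models.
\end{abstract}

\section{Introduction}

Glucose monitors, accelerometers and imaging devices produce outcomes that are
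best described as distributions, matrices or graphs. Such outcomes can be
compared by a distance, although there may be no natural way to add them.
Fr\'echet regression \cite{petersen} therefore takes as its target the point of
the response space that minimizes the conditional expected squared distance.

Neural networks can be brought to this problem through a learned Euclidean
representation of the responses \cite{iao}. Matabuena, Luo and Madrid Padilla
\cite{mlm}, developing an idea of Matabuena and C\'amara \cite{camara}, avoid
such a representation. They use some of the observed responses as anchors and
fit one scalar network to the squared distances from each anchor. Their main
result, \cite[Theorem~1]{mlm}, bounds the excess risk by a coverage term, an
estimation term and an approximation term.

Nearly all the work in that theorem concerns a single anchor. One needs a
high-probability bound, of order complexity divided by sample size, on the
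squared population error of a clipped least-squares network. The weights are
unbounded, so no fixed grid of parameters will do. The proof in \cite{mlm}
starts from a pseudodimension bound \cite{bhlm}, which rests on Warren's
theorem \cite{warren}, and converts it into covering numbers \cite{gkkw}. It
then controls the empirical error by a net argument, and passes to the
population error through a critical radius and a norm-comparison lemma from
\cite{padilla}.

This note replaces that chain by a direct argument with three parts. First, we
round the output of each network, which amounts to appending one layer of
threshold units. Second, we count the rounded networks on a finite set of
points by a dimension argument, given in full. Third, we pair each design point
with an independent copy and use the inequality
\begin{equation}\label{eq:key}
e^{v/6-u/4}\le 1+\frac{v-u}{5},\qquad 0\le u,v\le1 .
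\end{equation}
Here $u$ is the squared error at the design point and $v$ is the squared error
at its copy. Integrating out the noise supplies the factor $e^{-u/4}$, and the
right-hand side averages to one when the two points are swapped. The noise and
the passage from sample to population are thus handled in one calculation. The
origins of these devices are discussed at the end of Section~\ref{sec:theory}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and denote the law of the predictor by $P_X$. The
supremum norm on $[0,1]^p$ is $\|\cdot\|_\infty$, and
$\|g\|_\Ltwo^2=\int g^2\,dP_X$. The function obtained by clipping $g$ to
$[-A,A]$ is $g^A$, and the one obtained by clipping it to $[0,1]$ is $g^\circ$.
Logarithms are natural.

\subsection{Outline}
Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} states
the results and compares the argument with earlier ones, and
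Section~\ref{sec:final} comments on its scope. Appendix~\ref{app:hier} defines
the composition models, and Appendix~\ref{app:proofs} contains all the proofs.

\section{Methodology}\label{sec:method}

The setting and the estimator are those of \cite{mlm}.

\subsection{Preliminaries}
The data $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, are independent copies of a pair
$(X,Y)$, where $X\in[0,1]^p$ and $Y$ belongs to a separable metric space
$(\Y,d)$. Fix a regular conditional law of $Y$ given $X$, and put
\[
M(x,y)=\E[d^2(Y,y)\mid X=x],\qquad
m(x)\in\argmin_{y\in\Y}M(x,y).
\]
The risk of a possibly data-dependent map $g:[0,1]^p\to\Y$ is
$\mathcal R(g)=\int M(x,g(x))\,dP_X(x)$. We keep the conventions of \cite{mlm}
that risks are jointly measurable and that minimizers exist and are selected
measurably.

\subsection{Deep ReLU neural networks}
Let $\tau(z)=\max\{z,0\}$ act on each coordinate. For positive integers $L$ and
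$\nu$, the class $\F(L,\nu)$ consists of the functions
\[
\Lambda_{L+1}\circ\tau\circ\Lambda_L\circ\cdots\circ\tau\circ\Lambda_1,
\]
where $\Lambda_1:\R^p\to\R^\nu$,
$\Lambda_2,\dots,\Lambda_L:\R^\nu\to\R^\nu$ and $\Lambda_{L+1}:\R^\nu\to\R$ are
arbitrary affine maps. The number of real parameters is
\begin{equation}\label{eq:W}
W=(p+1)\nu+(L-1)\nu(\nu+1)+\nu+1\le(p+3)L\nu^2 .
\end{equation}

\subsection{Estimator}
Fix a nonempty deterministic set $I\subset[n]$, a deterministic level $A_n>0$,
and measurable maps $L,\nu$ from $\Y$ to the positive integers, all of which
may depend on $n$. For $i\in I$ write $L_i=L(Y_i)$, $\nu_i=\nu(Y_i)$ and
$M_i=M(\cdot,Y_i)$.
\begin{enumerate}
\item For each anchor $Y_i$, $i\in I$, compute
\[
\widehat f_i\in\argmin_{f\in\F(L_i,\nu_i)}
\sum_{j\in[n]\setminus\{i\}}\bigl(d^2(Y_j,Y_i)-f(X_j)\bigr)^2,
\qquad \widehat M_i=\widehat f_i^{\,A_n}.
\]
\item Predict $\widehat m(x)=Y_{k(x)}$, where $k(x)$ is the first index in $I$
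that minimizes $\widehat M_i(x)$.
\end{enumerate}

\section{Theory}\label{sec:theory}

\subsection{General Theory for ReLU Networks}

\begin{assumption}\label{as}
The diameter of $\Y$ is at most $C_n<\infty$.
\end{assumption}

Let $\rho_n=\sup_{y\in\Y}\min_{i\in I}d(Y_i,y)$ be the covering radius of the
anchors.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $A_n\ge C_n^2$. Suppose that for each
$y\in\Y$ some $\widetilde M(\cdot,y)\in\F(L(y),\nu(y))$ satisfies
$\|\widetilde M(\cdot,y)-M(\cdot,y)\|_\infty^2\le\phi_n$. Then, with
probability at least $1-n^{-2}$,
\begin{equation}\label{eq:main}
\mathcal R(\widehat m)-\mathcal R(m)\le 2C_n\rho_n
+62A_n\sqrt{\frac{(p+4)\log n}{n}\sum_{i\in I}L_i^2\nu_i^2}
+6\sqrt{|I|\phi_n}.
\end{equation}
Suppose also that $A_n\ge1$, that $L(y)\nu(y)\ge2$ for all $y$, and that
\begin{equation}\label{eq:cover}
C_n\rho_n=o_{\mathbb P}(r_n)
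\end{equation}
for a positive sequence $r_n$. Then, with $c_1=75\sqrt{p+4}$ and with
probability tending to one,
\begin{equation}\label{eq:source}
\mathcal R(\widehat m)-\mathcal R(m)\le r_n+c_1\Bigg[
\sqrt{\frac{|I|A_n^2\max_{i\in I}\{L_i^2\nu_i^2\log(L_i\nu_i)\}\log(A_nn)}{n}}
+\sqrt{|I|\phi_n}\Bigg].
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{mlm}. The clipping condition
imposed there implies $A_n\ge\max\{1,\mathcal U_n\}$, where
$\mathcal U_n=C_n^2$. Hence our hypotheses hold,
$\max\{\mathcal U_n^2,A_n^2\}=A_n^2$, and \eqref{eq:source} is exactly their
conclusion. We use neither the rest of their clipping condition nor their
growth condition on $\min_{i\in I}L_i^2\nu_i^2\log(L_i\nu_i)$. The bound
\eqref{eq:main} also removes the factor $\log(L_i\nu_i)$.
\end{remark}

The first step of the proof gives \cite[Corollary~1]{mlm} as well.

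\begin{corollary}\label{cor}
If Assumption~\ref{as} and \eqref{eq:cover} hold and
$\max_{i\in I}\|\widehat M_i-M_i\|_\infty=O_{\mathbb P}(\alpha_n)$, then
$\mathcal R(\widehat m)-\mathcal R(m)=O_{\mathbb P}(r_n+\alpha_n)$.
\end{corollary}

\subsection{Theory for Hierarchical Composition Models}

Any approximation bound can be inserted in Theorem~\ref{thm:main}. As in
\cite{mlm}, we use that of Kohler and Langer \cite{kl} for the classes
$\mathcal H(l,\mathcal P)$ of Appendix~\ref{app:hier}.

\begin{theorem}\label{thm:hier}
Let Assumption~\ref{as} hold and let $A_n\ge\max\{1,C_n^2\}$. Suppose that
$M(\cdot,y)\in\mathcal H(l(y),\mathcal P(y))$ for each $y$, with
$\mathcal P(y)\subset[1,\infty)\times\{1,2,\dots\}$ finite, and that $l(y)$ and
the pairs in $\mathcal P(y)$ are bounded uniformly in $y$. Suppose that, for
constants $C,c_2,C_{\rm Lip}$ not depending on $y$, each component of type
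$(t,K)$ is $(t,C)$-smooth and $C_{\rm Lip}$-Lipschitz, and its derivatives of
orders $0,\dots,\lceil t\rceil-1$ are bounded by $c_2$. Put
\[
\phi_n=\sup_{y\in\Y}\max_{(t,K)\in\mathcal P(y)}n^{-2t/(2t+K)},\qquad
B_n(y)=\max_{(t,K)\in\mathcal P(y)}n^{K/[2(2t+K)]},
\]
and let the measurable architecture $(L(y),\nu(y))$ be
\[
\bigl(\lceil c_3\log n\rceil,\ \lceil c_4B_n(y)\rceil\bigr)
\qquad\text{or}\qquad
\bigl(\lceil c_3B_n(y)\log n\rceil,\ \lceil c_4\rceil\bigr),
\]
where the constants $c_3,c_4$ are large enough. Then there is a constant $c$
such that, for all large $n$, with probability at least $1-n^{-2}$,
\[
\mathcal R(\widehat m)-\mathcal R(m)\le
2C_n\rho_n+cA_n\sqrt{|I|\phi_n(\log n)^3}.
\]
\end{theorem}

Under \eqref{eq:cover} this implies \cite[Theorem~2]{mlm}, which has a further
factor $\log(A_nn)$ under the square root.

We close this section by relating the proof to earlier work. The reduction to
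one scalar regression per anchor is that of \cite{mlm}, in shorter form. The
simplification lies in the scalar bound, Theorem~\ref{thm:aux} below. Bounds of
this kind are well known, and there are routes to them other than the one taken
in \cite{mlm}. One is the ratio-type deviation inequality of
\cite[Theorem~11.4]{gkkw}, whose proof needs a separate deviation bound for
second moments. A more streamlined one uses offset Rademacher complexity
\cite{lrs,duan}. It gives bounds in expectation through symmetrization and
contraction, and bounds in probability through a further lower-isometry
estimate \cite{lrs} or concentration inequality \cite{kanade}. On either route,
the complexity of the network class must still be bounded separately. The proof
below needs none of these intermediate results and includes its own complexity
bound.

Its devices all have precedents. Swapping with a ghost sample goes back to
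Vapnik and Chervonenkis \cite{vc}, and its use inside an exponential moment to
Audibert \cite{audibert} and Catoni \cite{catoni}. The closest probabilistic
argument we know is that of Gr\"unwald, Steinke and Zakynthinou \cite{gsz}, who
condition on unordered pairs to obtain fast PAC-Bayesian rates under a
Bernstein condition. Letting the curvature of the loss absorb the noise is
familiar from \cite{zhang,lrs}. Counting activation patterns layer by layer is
due to Bartlett, Maiorov and Meir \cite{bmm} and was refined in \cite{bhlm}; we
save a logarithm only because we use such a count directly, without passing
through the pseudodimension. Lemma~\ref{lem:sign} is a weak form of Warren's
bound \cite{warren}. We prove it by the critical-point method, with the
perturbation by high powers used in \cite[Chapter~12]{bpr}. What this note adds
is the combination: after rounding, the weak bound suffices, and
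\eqref{eq:key} leads from it straight to the population error.

\section{Final Remarks}\label{sec:final}

The argument uses the network class only to count rounded functions on a finite
set, so it applies to any class for which that count is available. It does not
change the dependence on the number of anchors, and, like \cite{mlm}, it
concerns exact minimizers. The proof of Theorem~\ref{thm:main} is
self-contained. Its application in Theorem~\ref{thm:hier} relies, as in
\cite{mlm}, on an approximation theorem from \cite{kl} that we do not reprove.

\appendix

\section{Hierarchical composition models}\label{app:hier}

Both definitions are from \cite{kl}.

\begin{definition}
Write $t=q+s$ with an integer $q\ge0$ and $s\in(0,1]$. A function
$g:\R^K\to\R$ is $(t,C)$-smooth if its partial derivatives $\partial^\alpha g$
of order $q$ exist and satisfy
$|\partial^\alpha g(z)-\partial^\alpha g(z')|\le C\|z-z'\|^s$ for all $z,z'$.
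\end{definition}

\begin{definition}
Let $\mathcal H(0,\mathcal P)$ be the set of coordinate functions on $\R^p$.
For $l\ge1$, the class $\mathcal H(l,\mathcal P)$ consists of the functions
$g(f_1,\dots,f_K)$, where $(t,K)\in\mathcal P$, $g:\R^K\to\R$ is
$(t,C)$-smooth, and $f_1,\dots,f_K\in\mathcal H(l-1,\mathcal P)$. Each $g$ used
in this recursion is called a component, of type $(t,K)$.
\end{definition}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: reduction to the anchors.}
Fix $x$, and let $Y_i$ be an anchor nearest to $m(x)$. Since
$|d^2(Y,a)-d^2(Y,b)|\le2C_nd(a,b)$, we have $M_i(x)\le M(x,m(x))+2C_n\rho_n$.
Together with $\widehat M_{k(x)}(x)\le\widehat M_i(x)$, this gives
\begin{equation}\label{eq:point}
M(x,\widehat m(x))-M(x,m(x))
\le2C_n\rho_n+2\max_{j\in I}|\widehat M_j(x)-M_j(x)|.
\end{equation}
Bound the maximum by the Euclidean norm, integrate, and use Jensen's
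inequality:
\begin{equation}\label{eq:reduce}
\mathcal R(\widehat m)-\mathcal R(m)\le2C_n\rho_n
+2\Bigl(\sum_{i\in I}\|\widehat M_i-M_i\|_\Ltwo^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 2: one anchor at a time.}
Given $(X_i,Y_i)$, the $n-1$ pairs $(X_j,d^2(Y_j,Y_i))$, $j\ne i$, are i.i.d.\
with regression function $M_i$, and the architecture is fixed. The map
$z\mapsto(z+A_n)/(2A_n)$ sends the responses into $[0,1]$ and the network class
onto itself. It preserves least-squares minimizers and turns clipping to
$[-A_n,A_n]$ into clipping to $[0,1]$. Theorem~\ref{thm:aux} below, with
$\phi=\phi_n/(2A_n)^2$, therefore shows that
\[
\|\widehat M_i-M_i\|_\Ltwo^2\le9\phi_n+960(p+4)A_n^2\,\frac{L_i^2\nu_i^2\log n}{n}
\]
outside an event of conditional, and hence unconditional, probability at most
$n^{-3}$. A union bound over $I$ and \eqref{eq:reduce} give \eqref{eq:main},
because $2\sqrt{960}<62$.

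Under the additional hypotheses, $2C_n\rho_n\le r_n$ with probability tending
to one, $\log n\le\log(A_nn)$, and $\log(L_i\nu_i)\ge\log2$. Since
$62/\sqrt{\log2}<75$, \eqref{eq:source} follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Integrate \eqref{eq:point}, bounding its last term by
$2\max_{i\in I}\|\widehat M_i-M_i\|_\infty$.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:sign}
Let $Q_1,\dots,Q_s$ be real polynomials on $\R^W$ whose degrees sum to at most
$D$, constants having degree zero. As $w$ ranges over $\R^W$, the pattern
$(\mathbf 1\{Q_k(w)>0\})_{k\le s}$ takes at most $(2D+1)^W$ values.
\end{lemma}

\begin{proof}
Let $S$ contain one point for each pattern that occurs. Choose $\eta>0$ below
all the positive values $Q_k(w)$ with $w\in S$. For small $\varepsilon>0$, the
polynomial
\[
F(w)=G(w)-\varepsilon\sum_{a=1}^Ww_a^{2D+2},\qquad
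G=\prod_{k=1}^s(Q_k-\eta)^2,
\]
is positive on $S$. The open set $\{F>0\}$ is bounded, since $\deg G\le2D$. No
$Q_k-\eta$ vanishes on it, so the points of $S$ lie in distinct connected
components. Each component contains a local maximum of $F$, because $F$
vanishes on its boundary. Hence there is a set $V$ of $|S|$ critical points of
$F$, and on $V$
\[
w_a^{2D+1}=\frac{\partial_aG(w)}{(2D+2)\varepsilon},\qquad a\in[W].
\]
Replacing the left side by the right side in a monomial lowers its total
degree. Repeating this, we see that every polynomial agrees on $V$ with a
linear combination of the $(2D+1)^W$ monomials whose exponents are all at most
$2D$. Every function on the finite set $V$ is the restriction of a polynomial,
so $|S|=|V|\le(2D+1)^W$.
\end{proof}

The next proof uses two inequalities. The first is Hoeffding's lemma
\cite{hoeffding}: if $Z\in[0,1]$, then $\E e^{\lambda(Z-\E Z)}\le
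e^{\lambda^2/8}$ for all $\lambda\in\R$. The second is \eqref{eq:key}. Its left
side is convex and its right side is affine, so it suffices to check the four
corners of the square. The two with $u=v$ are clear. The other two read
$e^{1/6}\le6/5$ and $e^{-1/4}\le4/5$, and both follow from $e^z\le1/(1-z)$ for
$z<1$.

\begin{theorem}\label{thm:aux}
Let $N=n-1\ge1$, and let $(X_j,Z_j)$, $j\in[N]$, be independent copies of
$(X,Z)\in[0,1]^p\times[0,1]$, with regression function
$f^*:[0,1]^p\to[0,1]$. Let $\widehat f$ minimize $\sum_j(Z_j-f(X_j))^2$ over
$\F(L,\nu)$, and suppose that a fixed $\bar f\in\F(L,\nu)$ satisfies
$\|\bar f-f^*\|_\infty^2\le\phi$. Then, with probability at least $1-n^{-3}$,
\[
\|\widehat f^{\,\circ}-f^*\|_\Ltwo^2\le9\phi+240(p+4)\,\frac{L^2\nu^2\log n}{n}.
\]
\end{theorem}

\begin{proof}
The left side is at most one, so we may assume that $L\nu\le n$.

\emph{Step 1: rounding.}
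For $f\in\F(L,\nu)$ put
\[
f^\sharp=\frac1N\sum_{k=0}^{N-1}\mathbf 1\{f>k/N\}.
\]
This function takes values in $[0,1]$ and is within $1/N$ of $f^\circ$. Let
$\mathcal G$ be the class of all $f^\sharp$, let
$\widehat g=\widehat f^{\,\sharp}$, and define
\[
\Delta_j(g)=(Z_j-\bar f(X_j))^2-(Z_j-g(X_j))^2 .
\]
Clipping does not increase a squared residual, and rounding then increases it
by at most $2/N$. As $\widehat f$ fits the data at least as well as $\bar f$,
\begin{equation}\label{eq:erm}
\sum_{j=1}^N\Delta_j(\widehat g)\ge-2 .
\end{equation}

\emph{Step 2: counting.}
We claim that $\mathcal G$ has at most $\Pi=n^{10(p+3)L^2\nu^2}$ distinct
restrictions to any $2N$ points. View the indicators in $f^\sharp$ as a layer
numbered $L+1$, whose $N$ units have inputs $f-k/N$. The pattern of a layer
records which of its units have positive input at which of the points. The
pattern of layer $L+1$ determines the restriction of $f^\sharp$.

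Fix the patterns of the layers before layer $\ell$. At each point, every unit
in those layers then acts either as the identity or as zero. The inputs to
layer $\ell$ are therefore fixed polynomials of degree at most $\ell\le2L$ in
the $W$ parameters, and there are at most $2N^2\nu$ of them. By
Lemma~\ref{lem:sign}, the number of possible patterns for layer $\ell$ is at
most
\[
(8N^2L\nu+1)^W\le(9N^2n)^W\le n^{5W},
\]
where we used $3N\le n^2$. Multiplying over the $L+1\le2L$ layers and using
\eqref{eq:W} proves the claim.

\emph{Step 3: one exponential moment.}
Generate the sample as follows. Draw $2N$ independent points from $P_X$,
arranged in $N$ pairs. In the $j$th pair, let a fair coin decide which point is
called $X_j$ and which $X_j'$. Then draw $Z_j$ from the law of $Z$ given
$X=X_j$, independently over $j$. The sample has the required law, and the
$X_j'$ are i.i.d.\ from $P_X$ and independent of it. For $g\in\mathcal G$ set
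\[
T(g)=\prod_{j=1}^N\exp\Bigl\{\tfrac16(g-f^*)^2(X_j')+\tfrac12\Delta_j(g)\Bigr\}.
\]

Condition on the pairs and fix $g$. Write $h=(g-f^*)(X_j)$,
$h'=(g-f^*)(X_j')$ and $b=(\bar f-f^*)(X_j)$. Then
\[
\tfrac12\Delta_j(g)=\tfrac12(b^2-h^2)+(h-b)\bigl(Z_j-f^*(X_j)\bigr).
\]
By Hoeffding's lemma and $(h-b)^2/8\le(h^2+b^2)/4$, the mean over $Z_j$ of the
$j$th factor of $T(g)$ is at most
\[
\exp\Bigl\{\frac{3b^2}4+\frac{h'^2}6-\frac{h^2}4\Bigr\}
\le e^{3\phi/4}\Bigl(1+\frac{h'^2-h^2}{5}\Bigr),
\]
where the inequality is \eqref{eq:key}. Reversing the $j$th coin exchanges $h$
and $h'$, so the last bracket has mean one. The factors are independent given
the pairs, and hence $\E[T(g)\mid\text{pairs}]\le e^{3N\phi/4}$.

Now $T(g)$ depends on $g$ only through its restriction to the $2N$ points. By
Step~2 there are at most $\Pi$ restrictions, and their list depends only on the
pairs. Bounding $T(\widehat g)$ by the sum of $T$ over this list gives
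$\E T(\widehat g)\le\Pi e^{3N\phi/4}$. Jensen's inequality over the $X_j'$,
followed by \eqref{eq:erm}, yields
\[
\E\exp\Bigl\{\frac N6\|\widehat g-f^*\|_\Ltwo^2\Bigr\}
\le\E\exp\Bigl\{\frac16\sum_{j=1}^N(\widehat g-f^*)^2(X_j')\Bigr\}
\le e\,\E T(\widehat g)\le\Pi\,e^{1+3N\phi/4}.
\]
By Markov's inequality, with probability at least $1-n^{-3}$,
\[
\|\widehat f^{\,\circ}-f^*\|_\Ltwo^2
\le2\|\widehat g-f^*\|_\Ltwo^2+\frac2{N^2}
\le9\phi+\frac{12\log\Pi+36\log n+14}{N}.
\]
The last numerator is at most $120(p+4)L^2\nu^2\log n$, and $N\ge n/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hier}}

We use the following case of \cite[Theorem~2]{kl}, with smoothness parameters
$(k,\sqrt K)$.

\begin{quote}
Given integers $k,K\ge1$ and a number $a\ge1$, there is a constant $c_0$ with
the following property. Let $u\in C^k(\R^K)$ have all derivatives of orders
$0,\dots,k$ bounded by one, and let $J\ge c_0$ be an integer. Then $u$ is
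approximated uniformly on $[-a,a]^K$ to within $c_0J^{-2k}$ by a ReLU network
of depth at most $c_0\log J$ and width at most $c_0J^K$, and also by one of
depth at most $c_0J^K$ and width at most $c_0$.
\end{quote}

\begin{proof}
The constants implied by $\lesssim$ do not depend on $n$ or $y$. Let the
integer $k$ bound every $t$ and $K$, and let $a=c_2+1$.

Consider a component $g$ of type $(t,K)$, with $t=q+s$. Since $t$ may vary with
$y$, we first smooth $g$, so that only finitely many constants $c_0$ are
involved. Put $J=\lceil n^{1/[2(2t+K)]}\rceil\ge n^{1/(6k)}$ and
$\lambda=J^{-2}$. Fix a smooth, compactly supported kernel $\kappa$ on $\R^K$
with integral one and vanishing moments of orders $1,\dots,k$. Let $g_\lambda$
be the convolution of $g$ with $\lambda^{-K}\kappa(\cdot/\lambda)$. Taylor's
formula gives $|g-g_\lambda|\lesssim\lambda^t$. Moreover,
$|\partial^\alpha g_\lambda|\lesssim\lambda^{t-k}$ for $|\alpha|\le k$. This is
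clear for $|\alpha|\le q$. For $|\alpha|>q$, place $q$ derivatives on $g$ and
the rest on the kernel. The differentiated kernel has integral zero, so the
H\"older condition gives the bound $\lambda^{t-|\alpha|}$ up to a constant.

Apply the quoted result to a small constant multiple of
$\lambda^{k-t}g_\lambda$ and rescale the output. For large $n$ we obtain a
network whose distance from $g$ on $[-a,a]^K$ is
\[
\lesssim\lambda^t+\lambda^{t-k}J^{-2k}=2J^{-2t}\le2\sqrt{\phi_n}.
\]
We may take its depth and width to be $\lesssim\log n$ and $\lesssim B_n(y)$,
respectively, or $\lesssim B_n(y)$ and $\lesssim1$.

Replace each of the boundedly many components of $M(\cdot,y)$ by its network.
For large $n$ each component error is at most one, so all intermediate values
stay in $[-a,a]$. If $e_\ell$ is the largest accumulated error at level $\ell$,
then $e_0=0$ and $e_\ell\lesssim\sqrt{\phi_n}+e_{\ell-1}$ by the Lipschitz
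condition. The final error is thus $\lesssim\sqrt{\phi_n}$. Composing networks
adds their depths, and placing them side by side adds their widths. Depth can
be padded using $z=\tau(z)-\tau(-z)$, and width using zero weights. Hence the
resulting function belongs to $\F(L(y),\nu(y))$ when $c_3$ and $c_4$ are large
enough.

For either architecture,
$L(y)^2\nu(y)^2\lesssim B_n(y)^2(\log n)^2\le n\phi_n(\log n)^2$. The theorem
now follows from \eqref{eq:main}, applied with a constant multiple of $\phi_n$.
\end{proof}

\end{document}
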